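\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{\mathsf{Tr}}}
\newcommand{\diag}{\operatorname{\mathsf{diag}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rp}{\sqrt{p}}

\title{Attaining Fisher Information Bounds in Distributed Estimation\\ via Graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for estimation from $b$-bit messages are often proved by bounding the trace of the Fisher information. The $L_q$ van Trees inequality of Chen and \"Ozg\"ur depends instead on its determinant. This raises a question about the whole matrix: which information matrices can a $b$-bit message have, and is the trace the only obstruction?

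For a distribution $p$ on $d$ letters, we show that the trace is the only obstruction to every target error covariance $C$ with $C_{ij}\le -p_ip_j$ for $i\ne j$. The proof rounds the resolvent of a graph Laplacian to a random partition with a prescribed number of cells. As consequences we obtain the largest possible determinant for every $p$ and $b$, and exact local asymptotic minimax risks under every $L_q$ loss, for blackboard protocols. Under squared $L_2$ loss the risk is
\[
\frac{\big(\Tr\sqrt{\diag(p)-pp^\top}\,\big)^2}{n\,(2^b-1)} .
\]
The formulas hold at every $p$ of full support when $b=1$. They continue to hold up to an instance-dependent number of bits, which we locate to within one bit.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In a smooth parametric model, the Fisher information matrix says how accurately each direction of the parameter can be estimated. Its inverse bounds the covariance of unbiased estimators, and it governs arbitrary estimators through the van Trees inequality and the local asymptotic minimax theorem \cite{GL95,vdV98}.

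When each of $n$ clients must describe its sample in $b$ bits, this matrix depends on the protocol. Barnes, Han and \"Ozg\"ur \cite{BHO20} bounded its trace over all protocols and deduced minimax lower bounds. For discrete distributions the order of the worst-case risk is now well understood \cite{HOW18,BHO20,ACT20}, also under $L_q$ loss \cite{ACST23,YGH24}. Exact worst-case constants have been found for private one-bit schemes \cite{NTL24}.

Less is known at a given distribution $p$. Chen, Kairouz and \"Ozg\"ur \cite{CKO21} gave two-round schemes whose $L_q$ error is governed by $\|p\|_{q/(q+2)}$, with a nearly matching lower bound for $q=2$. Chen and \"Ozg\"ur \cite{CO24} extended the lower bound to all $q\ge1$. These local lower bounds lose a factor $\log d$, and they require a letter of probability between $1/2$ and $2/3$.

The main tool of \cite{CO24} bounds the $L_q$ risk through the \emph{determinant} of the information. To apply it, the authors replace the determinant by the trace, using the AM--GM inequality, and then invoke the trace bound. Equality throughout would require a quantizer that spends its entire trace budget and spreads it perfectly evenly. Other losses call for other ways of spreading it. We therefore ask:
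\begin{quote}
\emph{Can a $b$-bit quantizer distribute its Fisher information exactly as the loss requires, wasting none of the budget?}
\end{quote}
There is a reason to expect a negative answer. A finite alphabet has finitely many partitions, so mixing them produces a polytope of information matrices. The trace bound describes a curved body, and its optimizers involve matrix square roots. We show that the optimizers that matter lie in the polytope nonetheless. Our contributions are the following.
\begin{itemize}
\item We prove that every error covariance with $C_{ij}\le-p_ip_j$ for $i\neq j$ is attainable as soon as the trace bound allows it (Theorem~\ref{thm:cov}). This is exact at every sample size. It rests on a rounding theorem for resolvents of graph Laplacians (Theorem~\ref{thm:round}).

\item We find the largest determinant for every $p$ and $b$ (Corollary~\ref{cor:det}). A message can retain exactly the fraction $(2^b-1)/(d-1)$ of the information in all directions at once.

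\item We compute the local asymptotic minimax risk under $L_q$ loss, including its constant (Theorem~\ref{thm:main}). The formula holds for all $p$ when $b=1$. In terms of an effective alphabet size $d_q(p)$, it also holds when $2^b-1\le d_q(p)/2$, and it fails when $2^b-1>d_q(p)$. Where we do not have the exact risk, we determine it up to a factor $2^b/(2^b-1)$ in sample size.
\end{itemize}

The question has a quantum relative. Gill and Massar \cite{GM00} proved a trace bound for the information of a measurement, derived a square-root formula for the risk, and showed that it is attained for qubits. Measurements that spread the information evenly are called Fisher-symmetric \cite{LFGKC16}. Our lower bound has the same algebraic form as theirs. The difficulty here is attainability, because a measurement basis can be rotated continuously and a partition cannot.

\paragraph*{Organization.} Section~\ref{sec:prelim} introduces the information matrix of a partition. Section~\ref{sec:info} proves that a large class of matrices is attainable, and Section~\ref{sec:local} derives the local minimax risks. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

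\section{Preliminaries}\label{sec:prelim}

Throughout, $p$ is a point of the simplex $\Delta_d$ with positive entries, and $k=2^b$ satisfies $2\le k\le d$. For a vector $h$ and $S\subseteq[d]$, write $h(S)=\sum_{i\in S}h_i$. Put
\[
D=\diag(p),\qquad \Sigma=D-pp^\top,\qquad P=I-\rp\,\rp^{\top},\qquad V=\rp^{\,\perp}.
\]
A symmetric matrix that annihilates $\rp$ is treated as an operator on $V$. Positive definiteness, inverses and powers then refer to $V$, and the result is extended by zero. We write $\|\cdot\|$ for the operator norm and $C^+$ for the Moore--Penrose inverse.

We parametrize a perturbation $h$ of $p$ as $h=D^{1/2}x$ with $x\in V$. The Fisher information of a raw sample $X\sim p$ is then $\sum_ih_i^2/p_i=x^\top x$. If only the cell of a partition $\cS$ of $[d]$ containing $X$ is reported, the information is
\begin{equation}\label{eq:MS}
\sum_{S\in\cS}\frac{h(S)^2}{p(S)}=x^\top M_\cS\,x,\qquad
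M_\cS=D^{1/2}K_\cS D^{1/2}-\rp\,\rp^{\top},\qquad
K_\cS=\sum_{S\in\cS}\frac{\one_S\one_S^\top}{p(S)} .
\end{equation}
The matrix $M_\cS$ is an orthogonal projection in $V$ of rank $|\cS|-1$. Drawing the partition with public randomness gives the polytope
\[
\cM_k=\operatorname{conv}\{M_\cS:|\cS|\le k\},
\]
and every $M\in\cM_k$ satisfies
\begin{equation}\label{eq:trace}
0\preceq M\preceq P,\qquad \Tr M\le k-1 .
\end{equation}
This is the trace bound of \cite{BHO20} in our coordinates. For $k<d$ the set defined by \eqref{eq:trace} is strictly larger than $\cM_k$, since every projection of rank $k-1$ is one of its extreme points. The same two sets appear in spectral relaxations of $k$-means clustering \cite{PW07}.

Every invertible matrix in $\cM_k$ comes with an estimator that meets the Cram\'er--Rao bound at $p$.

\begin{lemma}\label{lem:est}
Let $\cS$ be a public random partition with $M=\E M_\cS\succ0$, and let $S$ be the cell containing an independent sample $X\sim\theta$. Then
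\[
\hat p=p+D^{1/2}M^{-1}D^{1/2}\,\one_S/p(S)
\]
has mean $\theta$ for every $\theta\in\Delta_d$. Its covariance is at most $\max_i(\theta_i/p_i)\,D^{1/2}M^{-1}D^{1/2}$, with equality at $\theta=p$.
\end{lemma}

A \emph{graph Laplacian} is a matrix $\Lambda=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^\top$ with conductances $c_{ij}\ge0$. We call $L=D^{-1/2}\Lambda D^{-1/2}$ a \emph{$p$-Laplacian}. Equivalently, $L$ is symmetric, $L\rp=0$, and $L_{ij}\le0$ for $i\ne j$.

\section{Fisher Information under Communication Constraints}\label{sec:info}

\subsection{Problem Setup}

Clients $1,\dots,n$ hold independent samples $X_1,\dots,X_n\sim\theta$. In a \emph{$b$-bit blackboard protocol} they write bits on a public board. A public random variable $U$, independent of the samples, and the current board determine who writes next and when to stop. Each bit is a function of $U$, the board and the writer's sample. No client writes more than $b$ bits. The server sees $U$ and the final transcript $Y$.

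Private coins may be included in $U$, since revealing them can only help the server. Sequential and non-interactive protocols are special cases. The next lemma is the usual rectangle property, used in the same way in \cite{BHO20}.

\begin{lemma}\label{lem:board}
Given $U$, the likelihood of $Y$ is $\prod_{t=1}^n\theta(S_t)$ for sets $S_t$ determined by $(U,Y)$. Each $S_t$ is the cell containing $X_t$ in a partition $\cS_t$ that has at most $k$ cells and depends only on $U$ and $(X_s)_{s\ne t}$. The Fisher information of $(U,Y)$ at $p$ is $n\bar M$ for some $\bar M\in\cM_k$.
\end{lemma}

\subsection{Attainable Information Matrices}

The matrix-forest theorem \cite{CS97} expresses the resolvent of a Laplacian as an average over partitions, namely the components of a random spanning forest; see \cite{PABT21}. The number of components fluctuates, so this representation meets a message budget only on average. Our main tool removes the fluctuation without changing the matrix.

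\begin{theorem}[Rounding a resolvent]\label{thm:round}
Let $L$ be a $p$-Laplacian, $M=(P+L)^{-1}$ and $\kappa=1+\Tr M$. There is a random partition $\cS$ such that
\[
\E M_\cS=M\qquad\text{and}\qquad |\cS|\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}\ \text{ almost surely}.
\]
\end{theorem}

\paragraph*{Sketch of the proof.}
We follow the pattern of pipage rounding and pivotal sampling \cite{AS04,DT98}, in which two fractional variables are moved against each other. Take two edges $ij$ and $il$ of the graph. Move the resolvent along the straight line that, to first order, strengthens one edge and weakens the other while keeping the trace fixed. Matrix inversion is nonlinear, so the move also changes the conductance of $jl$. By the maximum principle, that conductance does not decrease in \emph{either} direction of motion. The resolvent is therefore the midpoint of two other resolvents with the same trace. It follows that an extreme point has at most one edge left, after edges of infinite conductance are contracted. Appendix~\ref{app:round} has the details. \hfill$\Box$

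\medskip
In statistical terms, the theorem says the following. Recall that the raw sample has covariance entries $\Sigma_{ij}=-p_ip_j$ for $i\ne j$.

\begin{theorem}[The trace is the only obstruction]\label{thm:cov}
Let $C$ be a symmetric matrix with zero row sums and $C_{ij}\le-p_ip_j$ for all $i\ne j$. For every $n\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some $b$-bit blackboard protocol admits an unbiased estimator of $\theta$ whose covariance at $\theta=p$ is at most $C/n$.
\item[(ii)] $\Tr(\Sigma\,C^+)\le2^b-1$.
\item[(iii)] Some non-interactive $b$-bit protocol has Fisher information $h\mapsto n\,h^\top C^+h$ at $p$, and admits an unbiased estimator whose covariance at $p$ is exactly $C/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By assumption, $L=D^{-1/2}CD^{-1/2}-P$ is a $p$-Laplacian. Let $M=(P+L)^{-1}$, so that $C=D^{1/2}M^{-1}D^{1/2}$. For $x\in V$, put $h=D^{1/2}x$ and $f=D^{-1/2}Mx$. Then $h=Cf$ and
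\[
h^\top C^+h=f^\top Cf=f^\top h=x^\top Mx .
\]
Since $\Sigma=D^{1/2}PD^{1/2}$, this gives $\Tr(\Sigma C^+)=\Tr M$.

If (ii) holds, then $M\in\cM_k$ by Theorem~\ref{thm:round}. Let the clients use independent copies of the random partition, and average the estimators of Lemma~\ref{lem:est}. This gives (iii), which implies (i).

If (i) holds, let $n\bar M$ be the information of the protocol. The Cram\'er--Rao inequality gives $(f^\top h)^2\le(f^\top Cf)(x^\top\bar Mx)$. Hence $M\preceq\bar M$, and (ii) follows from Lemma~\ref{lem:board} and \eqref{eq:trace}.
\end{proof}

\begin{corollary}[Largest determinant]\label{cor:det}
In the coordinates $(\theta_2,\dots,\theta_d)$, the Fisher information $I_{U,Y}(p)$ satisfies
\[
\max_{b\text{-bit protocols}}\ \det I_{U,Y}(p)=\left(\frac{n(2^b-1)}{d-1}\right)^{d-1}\prod_{i=1}^d\frac1{p_i}.
\]
The maximum is attained by a non-interactive protocol with $I_{U,Y}(p)=n\frac{2^b-1}{d-1}I_X(p)$.
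\end{corollary}

\begin{proof}
We have $\det I_{U,Y}(p)=\det(n\bar M|_V)\det I_X(p)$ and $\det I_X(p)=\prod_ip_i^{-1}$. The upper bound follows from AM--GM and \eqref{eq:trace}. For equality, apply Theorem~\ref{thm:cov} to $C=\frac{d-1}{k-1}\Sigma$.
\end{proof}

Thus the passage from determinant to trace in \cite{CO24} loses nothing for the best protocol, provided it is made in coordinates where $I_X(p)$ is the identity. By the chain rule, the same quantizer keeps exactly the fraction $(2^b-1)/(d-1)$ of the information in every smooth submodel through $p$.

\begin{remark}
This particular target also has an explicit quantizer, given by Midzuno's sampling design \cite{Mid52}. Draw a set $S$ of $d-k+1$ letters with probability $p(S)/\binom{d-1}{d-k}$. Use $S$ as one cell and make the other letters singletons. Every off-diagonal entry of $\E K_\cS$ equals $\binom{d-2}{d-k-1}/\binom{d-1}{d-k}=\frac{d-k}{d-1}$. The identity $K_\cS\,p=\one$ fixes the diagonal, so $\E M_\cS=\frac{k-1}{d-1}P$.
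\end{remark}

For one bit, Theorem~\ref{thm:round} has a scale-free version.

\begin{corollary}\label{cor:onebit}
If $L$ is a $p$-Laplacian with $L\succ0$, then $L^{-1}/\Tr L^{-1}\in\cM_2$.
\end{corollary}

\begin{proof}
For small $\eta>0$, the matrix $M_\eta=(P+L/\eta)^{-1}$ has trace below $1$. It is therefore an average over partitions with one or two cells. The former have $M_\cS=0$ and the latter have $\Tr M_\cS=1$, so $M_\eta/\Tr M_\eta\in\cM_2$. Let $\eta\to0$.
\end{proof}

\subsection{Achievability of Square Roots}

The matrices demanded by $L_q$ losses will turn out to have the following form.

\begin{theorem}[Square roots are attainable]\label{thm:sqrt}
Let $A$ be a diagonal matrix with positive diagonal entries, and suppose that $M=(PAP)^{1/2}$ has trace $k-1$. If $k=2$ or $\|M\|\le\frac12$, then $M\in\cM_k$.
\end{theorem}

The link with Laplacians is an entrywise estimate.

\begin{lemma}\label{lem:entries}
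Let $A=\diag(a_1,\dots,a_d)$ with all $a_i>0$, and let $M=(PAP)^{1/2}$. Then
\[
(M^{-1})_{ij}\le-\frac{\sqrt{p_ip_j}}{2\|M\|}\quad(i\ne j),\qquad (M^{-1})_{ii}\le a_i^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
By Lemma~\ref{lem:entries}, $M^{-1}$ is a $p$-Laplacian, so Corollary~\ref{cor:onebit} covers $k=2$. If $\|M\|\le\frac12$, then $M^{-1}-P$ is also a $p$-Laplacian, because $P_{ij}=-\sqrt{p_ip_j}$ for $i\neq j$. Apply Theorem~\ref{thm:round} to it.
\end{proof}

For general $A$, the constant $\frac12$ cannot be increased; see Appendix~\ref{app:sharp}.

\section{Exact Local Minimax Risk of Discrete Distribution Estimation}\label{sec:local}

We now allow biased estimators. Let $1\le q<\infty$ and $\gamma_q=\E|Z|^q$, where $Z$ is standard normal. Let $T$ be a matrix that is injective on vectors with zero sum. The $L_q$ loss is the case $T=I$. With $\cN_\epsilon=\{\theta\in\Delta_d:|\theta_i-p_i|\le\epsilon p_i\text{ for all }i\}$, define
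\[
\mathsf R_q(p,b;T)=\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf\ \sup_{\theta\in\cN_\epsilon}\ n^{q/2}\,\E_\theta\|T(\hat p-\theta)\|_q^q .
\]
The infimum runs over $b$-bit blackboard protocols and estimators, both of which may depend on $p$. We omit $T$ when $T=I$.

Let $f_l^\top$ be the rows of $T$. The vectors $z_l=PD^{1/2}f_l$ span $V$. Put
\[
\Phi(M)=\sum_l\big(z_l^\top M^{-1}z_l\big)^{q/2},
\]
with $\Phi(M)=\infty$ for singular $M$. Note that $\Phi(M)\to\infty$ as $M$ approaches a singular matrix.

\begin{proposition}\label{prop:lam}
We have $\mathsf R_q(p,b;T)=\gamma_q\min_{M\in\cM_k}\Phi(M)$. For fixed $q$ and $T$, one two-round scheme that does not know $p$ attains this value at every $p$, even with $\limsup$ in place of $\liminf$.
\end{proposition}

This is what local asymptotic theory predicts, and the scheme follows the localize-and-refine plan of \cite{CKO21}. Interactive transcripts need not be locally asymptotically normal, so Appendix~\ref{app:lam} gives a direct proof. The remaining task is to solve the minimization over the polytope.

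\subsection{$L_q$ loss}

Define $\mathsf C_2(p)=(\Tr\Sigma^{1/2})^2$. For $q\ne2$, consider
\[
\Big(\Tr\big(G^{1/2}\Sigma\,G^{1/2}\big)^{1/2}\Big)^2,\qquad G=\diag(g),\quad g_i>0,\quad\sum_ig_i^{q/(q-2)}=1 .
\]
Let $\mathsf C_q(p)$ be the minimum of this quantity if $q<2$, and its maximum if $q>2$. It is the value of the problem in which only the trace is constrained.

\begin{lemma}\label{lem:relax}
Let $T=I$. Among positive definite operators on $V$ with unit trace, $\Phi$ has a unique minimizer $N_*$. It satisfies $\Phi(N_*)=\mathsf C_q(p)^{q/2}$, and $N_*=(PAP)^{1/2}$ for a diagonal $A$ with positive diagonal entries. Moreover, with $p_{\max}=\max_ip_i$,
\[
d_q(p):=\frac1{\|N_*\|}\ \ge\ (1-p_{\max})^2\sum_i\Big(\frac{p_i}{p_{\max}}\Big)^{q/(q+2)},
\qquad d_2(p)=\frac{\Tr\Sigma^{1/2}}{\|\Sigma^{1/2}\|}.
\]
\end{lemma}

\begin{theorem}[Exact $L_q$ local minimax risk]\label{thm:main}
For every $p$, $q$ and $b$,
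\begin{equation}\label{eq:main}
\mathsf R_q(p,b)\ \ge\ \gamma_q\left(\frac{\mathsf C_q(p)}{2^b-1}\right)^{q/2}.
\end{equation}
Equality holds if $b=1$ or if $2^b-1\le d_q(p)/2$. The inequality is strict if $2^b-1>d_q(p)$.
\end{theorem}

\begin{proof}
For invertible $M\in\cM_k$, homogeneity and \eqref{eq:trace} give
\[
\Phi(M)=\frac{\Phi(M/\Tr M)}{(\Tr M)^{q/2}}\ge\frac{\Phi(N_*)}{(k-1)^{q/2}},
\]
with equality exactly when $M=(k-1)N_*$. By Proposition~\ref{prop:lam} and Lemma~\ref{lem:relax}, \eqref{eq:main} holds, and it is an equality if and only if $(k-1)N_*\in\cM_k$. This matrix has norm $(k-1)/d_q(p)$. By Theorem~\ref{thm:sqrt}, it belongs to $\cM_k$ if $k=2$ or the norm is at most $\frac12$. By \eqref{eq:trace}, it does not if the norm exceeds $1$.
\end{proof}

Since $2^{b+1}-1>2(2^b-1)$, the theorem decides whether equality holds for all but at most one value of $b$.

For $q=2$, eigenvalue interlacing gives $\sum_i\sqrt{p_i}-\sqrt{p_{\max}}\le\Tr\Sigma^{1/2}\le\sum_i\sqrt{p_i}$. So $\mathsf C_2(p)$ is the exact form of the half-norm $\|p\|_{1/2}$ found in \cite{CKO21}. For example, with three letters and one bit,
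\[
\mathsf R_2(p,1)=1-\|p\|_2^2+2\sqrt{3p_1p_2p_3}.
\]
The last term is the entire cost of the communication constraint.

\begin{remark}[Asking about single letters is not enough]
When $b=1$, each client in the scheme of \cite{CKO21} reports whether its sample equals one given letter. For $q=2$ and $d\ge4$, mixtures of such partitions are strictly suboptimal unless $d-1$ letters are equally likely.

Indeed, such a mixture has $M=P\diag(u)P$ for some vector $u$. Optimality requires $M^2=cPDP$ with $c>0$, that is,
\[
\sum_i\frac{u_i^2h_i^2}{p_i}-\Big(\sum_iu_ih_i\Big)^2=c\sum_ih_i^2\qquad\text{whenever }\sum_ih_i=0 .
\]
Polarizing at $e_i-e_j$ and $e_l-e_m$, with four distinct indices, gives $(u_i-u_j)(u_l-u_m)=0$. So $u$ is constant off one index, say the first, and the subtracted square is a multiple of $h_1^2$. The forms $h_i^2$ are linearly independent on zero-sum vectors, and hence $p_2=\dots=p_d$.
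\end{remark}

\subsection{All bit budgets and other losses}

Outside the range of Theorem~\ref{thm:main} we do not have a closed form. However, once $2^b-1>d_q(p)/2$, the following bounds differ only by a factor below $1+2/d_q(p)$ in sample size.

\begin{proposition}\label{prop:sandwich}
Let $\mathsf W(m)$ be the minimum of $\sum_i\big(p_i(1-p_i)/u_i\big)^{q/2}$ over $u\in(0,1]^d$ with $\sum_iu_i\le m$. Then
\[
\gamma_q\mathsf W(k)\le\mathsf R_q(p,b)\le\gamma_q\mathsf W(k-1)\le\Big(\frac k{k-1}\Big)^{q/2}\gamma_q\mathsf W(k).
\]
\end{proposition}

We close with three further exact values. The first two hold for all $2\le2^b\le d$.

\begin{corollary}\label{cor:more}
\leavevmode
\begin{itemize}
\item Chi-squared loss: at every $p$, we have $\mathsf R_2(p,b;D^{-1/2})=(d-1)^2/(2^b-1)$.

\item Hardest instance: for $1\le q\le2$,
\[
\max_p\mathsf R_q(p,b)=\gamma_q\,d\left(\frac{d-1}{d\sqrt{2^b-1}}\right)^{q}.
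\]

\item Graph losses: let $T^\top T=\Lambda^+$ for the Laplacian $\Lambda$ of a connected graph, and let $L=D^{-1/2}\Lambda D^{-1/2}$. Then $\mathsf R_2(p,1;T)=(\Tr L^{-1/2})^2$ at every $p$. For the path with unit conductances, this loss is the squared $L_2$ error of the cumulative distribution function.
\end{itemize}
\end{corollary}

\section{Conclusion and Future Works}\label{sec:concl}

For discrete distributions, the trace bound on quantized Fisher information is sufficient as well as necessary across a large class of target covariances. This yields the largest determinant and exact local $L_q$ risks.

Several questions remain open. We have no closed form for the risk when $b\ge2$ and $2^b-1>d_q(p)/2$. The rounding argument proves that the optimal quantizer exists, but we do not give a polynomial-time sampler for it. Theorem~\ref{thm:cov} holds for every $n$, whereas our minimax statements let $n\to\infty$ with $d$ fixed, unlike the lower bounds of \cite{CKO21,CO24}. It would be useful to know the smallest sample size at which the exact constants take effect.

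\appendix

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:round}}\label{app:round}

Write $L=D^{-1/2}\Lambda D^{-1/2}$ and $K=(D+\Lambda)^{-1}$. Then
\[
D^{1/2}KD^{1/2}=(I+L)^{-1}=M+\rp\,\rp^{\top},\qquad \Tr(DK)=\kappa .
\]
By \eqref{eq:MS}, it suffices to write $K$ as a convex combination of matrices $K_\cS$ with $|\cS|\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$.

\paragraph{A compact set of resolvents.}
Allow conductances $c_{ij}\in[0,\infty]$, with $\infty\cdot0=0$, and define a symmetric matrix $K(c)$ by
\begin{equation}\label{eq:var}
y^\top K(c)\,y=\max_{x\in\R^d}\Big\{2y^\top x-x^\top Dx-\sum_{i<j}c_{ij}(x_i-x_j)^2\Big\}.
\end{equation}
Let $\cS$ be the partition into connected components of the edges with $c_{ij}=\infty$. Let $E$ be the matrix with columns $\one_S$, $S\in\cS$. The maximum in \eqref{eq:var} is effectively over the range of $E$, so
\begin{equation}\label{eq:contract}
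K(c)=EK'E^\top,\qquad K'=(D'+\Lambda')^{-1},\qquad\Tr(DK(c))=\Tr(D'K').
\end{equation}
Here $D'=\diag(p(S))_{S\in\cS}$, and $\Lambda'$ is the Laplacian of the \emph{contracted graph} on $\cS$. The conductance between two cells is the sum of the $c_{ij}$ joining them, which is finite. Conversely, every partition and every graph Laplacian on its cells arise in this way.

The map $c\mapsto K(c)$ is continuous. To see this, let $c^{(m)}\to c$ and fix $y$. Inserting the maximizer for $c$ into \eqref{eq:var} gives $\liminf y^\top K(c^{(m)})y\ge y^\top K(c)y$. In the other direction, the maximizers for $c^{(m)}$ satisfy $x^\top Dx\le2y^\top x$ and are therefore bounded. The objective is upper semicontinuous in $(c,x)$, so passing to convergent subsequences gives $\limsup y^\top K(c^{(m)})y\le y^\top K(c)y$.

It follows that
\[
\cG=\{K(c):\Tr(DK(c))=\kappa\}
\]
is compact. Thus $K$ is a convex combination of extreme points of $\operatorname{conv}\cG$, and these belong to $\cG$.

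\paragraph{Choosing two edges.}
Consider a point of $\cG$, written as in \eqref{eq:contract}, whose contracted graph has at least two edges of positive conductance. We show that it is not extreme.

If two such edges share a vertex, call them $ij$ and $il$, and put $v_1=e_i-e_j$ and $v_2=e_i-e_l$. We claim that
\begin{equation}\label{eq:maxp}
v_2^\top K'v_1\ge0 .
\end{equation}
Let $\phi=K'v_1$, so that $(D'+\Lambda')\phi=e_i-e_j$. Summing the coordinates gives $\one^\top D'\phi=0$. Since $\phi\ne0$, its maximum is positive. At a vertex where the maximum is attained, the corresponding coordinate of $(D'+\Lambda')\phi$ is positive. That vertex must be $i$. Hence $\phi_i-\phi_l\ge0$, which is \eqref{eq:maxp}.

If no two edges share a vertex, let $v_1,v_2$ be the signed incidence vectors of any two edges. They lie in different components, and $K'$ is block diagonal over the components. So in this case $v_2^\top K'v_1=0$.

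\paragraph{Moving along a line.}
Let $B=[v_1\ v_2]$ and $J=\diag(w_1,-w_2)$, where $w_m=1/(v_m^\top K'D'K'v_m)>0$. Put
\[
K'_\delta=K'+\delta\,K'BJB^\top K' .
\]
Then $\Tr(D'K'_\delta)=\kappa+\delta(1-1)=\kappa$. Also $K'_\delta\ne K'$ for $\delta\ne0$, because $v_1$ and $v_2$ are linearly independent. For small $\delta\ne0$, the Woodbury identity gives
\[
(K'_\delta)^{-1}=D'+\Lambda'-BQB^\top,\qquad Q=\big((\delta J)^{-1}+B^\top K'B\big)^{-1}=O(|\delta|).
\]
For either sign of $\delta$, the determinant of $Q^{-1}$ is $-(w_1w_2\delta^2)^{-1}+O(|\delta|^{-1})$, which is negative. Therefore
\[
Q_{12}=-\frac{v_2^\top K'v_1}{\det Q^{-1}}\ \ge\ 0 .
\]
Now expand
\[
-BQB^\top=-(Q_{11}+Q_{12})\,v_1v_1^\top-(Q_{22}+Q_{12})\,v_2v_2^\top+Q_{12}\,(v_1-v_2)(v_1-v_2)^\top .
\]
The first two terms change two positive conductances by $O(|\delta|)$. If the edges share a vertex, then $v_1-v_2=e_l-e_j$, and the third term adds $Q_{12}\ge0$ to the conductance of $jl$. Otherwise $Q_{12}=0$. In both cases $(K'_\delta)^{-1}-D'$ is a graph Laplacian for all small $\delta$.

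So $EK'_{\delta}E^\top$ and $EK'_{-\delta}E^\top$ are distinct points of $\cG$, and their midpoint is the given point.

\paragraph{Identifying the extreme points.}
The contracted graph of an extreme point therefore has at most one edge. If it has none, the point is $K_\cS$ and $|\cS|=\kappa$. If it has one edge, with incidence vector $v$ and conductance $c\in(0,\infty)$, then
\[
K'=D'^{-1}-\frac{c}{1+c\,v^\top D'^{-1}v}\,D'^{-1}vv^\top D'^{-1}.
\]
Hence $EK'E^\top$ lies in the open segment between its values at $c=0$ and $c=\infty$. These are $K_\cS$ and $K_{\cS'}$, where $\cS'$ merges the two ends of the edge. Taking traces against $D$ gives $|\cS|-1<\kappa<|\cS|$. So $|\cS'|=\lfloor\kappa\rfloor$ and $|\cS|=\lceil\kappa\rceil$. \hfill$\Box$

\subsection{Sharpness of the constant in Theorem~\ref{thm:sqrt}}\label{app:sharp}

Fix $w\in(\frac12,1)$. Let $d=m+1$, $p=(1-\eta,\eta/m,\dots,\eta/m)$ and $A=\diag(\eta,w^2,\dots,w^2)$. Then $M=(PAP)^{1/2}$ has eigenvalue $w$ on the zero-sum vectors supported on the last $m$ letters. Its remaining eigenvalue on $V$ is $\mu=\sqrt{(1-\eta)w^2+\eta^2}$, so $\|M\|=w$ for small $\eta$. The matrix $K=D^{-1/2}MD^{-1/2}+\one\one^\top$ has entries
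\[
K_{12}=1-\mu\to1-w,\qquad K_{23}=1+\frac{(1-\eta)\mu-w}{\eta}\to1-\frac{3w}2\qquad(\eta\to0),
\]
and these do not depend on $m$.

Suppose that $K=\E K_\cS$ for some random partition. Let $F$ be the fraction of the last $m$ letters that share a cell with letter $1$. That cell has mass in $[1-\eta,1]$, so $\E F\ge(1-\eta)K_{12}$ and $\E F^2\le K_{23}+1/m$. Since $(1-w)^2>1-3w/2$, this contradicts $(\E F)^2\le\E F^2$ when $\eta$ is small and $m$ is large. For any large $k$, a suitable $m$ and an $O(1/m)$ change in $w$ make $\Tr M=k-1$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:lam}}\label{app:lam}

Fix $\epsilon\in(0,\frac14)$. Put $c_\epsilon=(1+\epsilon)/(1-\epsilon)^2$, $\tau=n^{1/4}$ and $\Psi(u)=\Pr(|Z|\le u)$.

\paragraph{Bounding the curvature of the posterior.}
Take any sequence of protocols and estimators, and draw $\theta$ uniformly from $\cN_\epsilon$. With the partitions of Lemma~\ref{lem:board}, let
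\[
\bar M_n=\frac1n\sum_t\E M_{\cS_t}\in\cM_k .
\]
The expectation includes the prior, while $M_\cS$ is always computed at $p$.

Fix a row $f^\top$ of $T$ with $z=PD^{1/2}f\ne0$, and fix $x\in V$ with $z^\top x=1$. Then $h=D^{1/2}x$ has zero sum and $f^\top h=1$. Define
\[
y=\sqrt n\,f^\top(\theta-p),\qquad\hat y=\sqrt n\,f^\top(\hat p-p),\qquad\xi=\theta-yh/\sqrt n .
\]
Given $\xi$, the variable $y$ is uniform on an interval $\mathcal I$. Given $(\xi,U,Y)$, its density on $\mathcal I$ is proportional to $g(y)=\prod_t\big(\xi(S_t)+yh(S_t)/\sqrt n\big)$. On $\mathcal I$,
\[
-(\log g)''=\frac1n\sum_t\frac{h(S_t)^2}{\theta(S_t)^2}\ \le\ \lambda:=\frac1\tau+\frac1{(1-\epsilon)^2n}\sum_t\frac{h(S_t)^2}{p(S_t)^2}.
\]
Given $\theta$, $U$ and the other samples, $S_t$ equals a given $S\in\cS_t$ with probability $\theta(S)\le(1+\epsilon)p(S)$. By \eqref{eq:MS},
\[
\E\lambda\le\tau^{-1}+c_\epsilon\,x^\top\bar M_nx .
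\]

\paragraph{Comparing with a Gaussian.}
Let $0<u\le\tau$, and condition on $(\xi,U,Y)$. This fixes $\hat y$, $\mathcal I$ and $\lambda$. Suppose first that $[\hat y-\tau,\hat y+\tau]\subseteq\mathcal I$. The function
\[
s\mapsto e^{\lambda s^2/2}\big(g(\hat y+s)+g(\hat y-s)\big)
\]
is even, and it is convex as a sum of two log-convex functions. So it is nondecreasing on $[0,\tau]$. Consequently
\[
\Pr\big(|y-\hat y|\le u\mid\xi,U,Y\big)\le\frac{\int_{-u}^ug(\hat y+s)\,ds}{\int_{-\tau}^\tau g(\hat y+s)\,ds}\le\frac{\Psi(u\sqrt\lambda)}{\Psi(\tau\sqrt\lambda)}\le\frac{\Psi(u\sqrt\lambda)}{\Psi(\sqrt\tau)} .
\]

If instead $[\hat y-\tau,\hat y+\tau]\not\subseteq\mathcal I$, then $|y-\hat y|\le u$ forces $[y-2\tau,y+2\tau]\not\subseteq\mathcal I$. This implies $\theta\notin\cN_{\epsilon'}$, where $\epsilon'=\epsilon-2\tau n^{-1/2}\max_i|h_i/p_i|$. For large $n$, that event has prior probability $1-(\epsilon'/\epsilon)^{d-1}=o(1)$.

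Since $\lambda\mapsto\Psi(u\sqrt\lambda)$ is concave and increasing, Jensen's inequality gives, for each fixed $u$,
\begin{equation}\label{eq:tail}
\Pr(|y-\hat y|\le u)\le\Psi\Big(u\sqrt{c_\epsilon\,x^\top\bar M_nx+\tau^{-1}}\Big)+o(1).
\end{equation}

\paragraph{Bounding the $L_q$ error.}
Pass to a subsequence along which the normalized Bayes risk tends to its lower limit and $\bar M_n\to M\in\cM_k$. This subsequence does not depend on $f$ or $x$. By \eqref{eq:tail} and Fatou's lemma,
\[
\liminf\E|y-\hat y|^q\ge\int_0^\infty qu^{q-1}\Big(1-\Psi\big(u\sqrt{c_\epsilon x^\top Mx}\big)\Big)du=\gamma_q\,(c_\epsilon\,x^\top Mx)^{-q/2}.
\]
If $M\succ0$, the minimum of $x^\top Mx$ subject to $z^\top x=1$ is $1/(z^\top M^{-1}z)$. If $M$ is singular, some $z_l$ is not orthogonal to its kernel, and the bound for that row is infinite. Summing over the rows, the normalized risk has lower limit at least $c_\epsilon^{-q/2}\gamma_q\Phi(M)$. Letting $\epsilon\to0$ proves the lower bound.

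\paragraph{Achievability.}
Let $\varphi(p)=\min_{\cM_k}\Phi$, with all objects computed at $p$. It is finite by Corollary~\ref{cor:det}. It is also upper semicontinuous, because a law on partitions that is optimal at $p$ has a cost that is continuous near $p$.

In the first round, for each letter $i$, a group of $\lfloor\sqrt n\rfloor$ clients report whether their sample equals $i$. Let $\tilde p_i$ be proportional to one plus the number of positive reports. In the second round, the remaining $n-o(n)$ clients use independent partitions drawn from a law that is optimal at $\tilde p$. The server averages the estimators of Lemma~\ref{lem:est}, built at $\tilde p$. If the average falls outside $[-2,2]^d$, it outputs $\tilde p$ instead. The loss is thus bounded.

By Hoeffding's inequality, $\Pr_\theta(\tilde p\notin\cN_{2\epsilon})\le e^{-\Omega(\sqrt n)}$ uniformly over $\theta\in\cN_\epsilon$, so this event contributes $o(n^{-q/2})$. On the compact set $\cN_{2\epsilon}$, the function $\varphi$ is bounded, and the least eigenvalue of $\sum_lz_lz_l^\top$ on $V$ is bounded away from zero. Hence the inverse of the optimal matrix is uniformly bounded there, and so are the second-round summands. In particular, given $\tilde p\in\cN_{2\epsilon}$, the average is discarded with probability $e^{-\Omega(n)}$.

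For i.i.d.\ centered variables $\zeta_t$ bounded by a fixed constant,
\[
\E\Big|m^{-1/2}\sum_{t\le m}\zeta_t\Big|^q-\gamma_q(\E\zeta_1^2)^{q/2}\to0\qquad(m\to\infty)
\]
uniformly in their law. This follows from the Lindeberg theorem, with uniform integrability supplied by Hoeffding's inequality. Apply this to each row of $T$, conditionally on $\tilde p$, and use the covariance bound of Lemma~\ref{lem:est}. We obtain
\[
\limsup_n\sup_{\theta\in\cN_\epsilon}n^{q/2}\E_\theta\|T(\hat p-\theta)\|_q^q\le\gamma_q\Big(\frac{1+\epsilon}{1-2\epsilon}\Big)^{q/2}\sup_{\cN_{2\epsilon}}\varphi .
\]
The right side tends to $\gamma_q\varphi(p)$ as $\epsilon\to0$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:sandwich}}

Let $\sigma_i^2=p_i(1-p_i)$. For $T=I$ and an invertible $M=\E M_\cS$,
\begin{equation}\label{eq:coord}
\frac1{z_i^\top M^{-1}z_i}=\min\Big\{\E\sum_{S\in\cS}\frac{h(S)^2}{p(S)}:\ h_i=1,\ \sum_jh_j=0\Big\}.
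\end{equation}
For the lower bound, let $S(i)$ be the cell containing $i$ and take $h=(e_i-p)/(1-p_i)$. Then
\[
\sum_S\frac{h(S)^2}{p(S)}=\frac{1-p(S(i))}{(1-p_i)^2\,p(S(i))}\le\frac1{\sigma_i^2}\cdot\frac{p_i}{p(S(i))}.
\]
The numbers $u_i=\E[p_i/p(S(i))]$ lie in $(0,1]$ and sum to $\E|\cS|\le k$. So $\Phi(M)\ge\mathsf W(k)$.

For the upper bound, any $u\in(0,1]^d$ with sum at most $k-1$ is the vector of inclusion probabilities of a random set of size at most $k-1$. Make the elements of this set singletons, and put all other letters in one cell. When $i$ is a singleton, Cauchy--Schwarz gives $\sum_Sh(S)^2/p(S)\ge h_i^2/\sigma_i^2$ for zero-sum $h$. Thus $M\succ0$, and \eqref{eq:coord} is at least $u_i/\sigma_i^2$. This gives $\min\Phi\le\mathsf W(k-1)$.

Now apply Proposition~\ref{prop:lam}. The last inequality in the statement follows by multiplying $u$ by $(k-1)/k$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:more}}

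We use Proposition~\ref{prop:lam} throughout. Let $M_0=\frac{k-1}{d-1}P$, which lies in $\cM_k$ by Corollary~\ref{cor:det}.

For chi-squared loss, $\Phi(M)=\Tr M^{-1}\ge(d-1)^2/(k-1)$ on $\cM_k$, with equality at $M_0$.

For the second claim, $\Phi(M_0)=\big(\frac{d-1}{k-1}\big)^{q/2}\sum_i(p_i(1-p_i))^{q/2}$. When $q\le2$, this is concave and symmetric in $p$. It is therefore largest at the uniform distribution, where $\gamma_q\Phi(M_0)$ is the stated value. At that distribution, uniqueness makes $N_*$ invariant under permutations. So $(k-1)N_*=M_0$, and $M_0$ is optimal.

For a graph loss, $\sum_lz_lz_l^\top=PD^{1/2}\Lambda^+D^{1/2}P=L^{-1}$. By Cauchy--Schwarz, $\Phi(M)=\Tr(L^{-1}M^{-1})\ge(\Tr L^{-1/2})^2$ on $\cM_2$, with equality at $M=L^{-1/2}/\Tr L^{-1/2}$. By Corollary~\ref{cor:onebit}, it remains to check that $L^{1/2}$ is a $p$-Laplacian. This is a standard instance of subordination. We have
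\[
L^{1/2}=\frac1\pi\int_0^\infty\big(I-(I+L/t)^{-1}\big)\frac{dt}{\sqrt t},
\]
and $(I+L/t)^{-1}$ has nonnegative entries, for example by Theorem~\ref{thm:round}. \hfill$\Box$

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:est}}

Let $\zeta=D^{1/2}\one_S/p(S)$. By \eqref{eq:MS},
\[
\E_\theta\zeta=\big(M+\rp\,\rp^{\top}\big)D^{-1/2}\theta,\qquad
\E_\theta\zeta\zeta^\top\preceq\max_i(\theta_i/p_i)\big(M+\rp\,\rp^{\top}\big),
\]
with equality in the second relation at $\theta=p$. We have $\hat p-p=D^{1/2}M^{-1}\zeta$ and $M^{-1}\rp=0$. Hence $\E_\theta(\hat p-p)=D^{1/2}PD^{-1/2}\theta=\theta-p$. The covariance of $\hat p$ is at most its second moment about $p$, with equality at $\theta=p$. This gives the covariance claims. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:board}}

Fix $U$ and a transcript. Let $S_t$ be the set of samples consistent with the bits that client $t$ writes in it. The transcript occurs exactly when $X_t\in S_t$ for all $t$, which gives the likelihood.

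Now fix $U$ and all samples except $X_t$. The transcript is determined by the string that client $t$ writes. The possible strings are prefix-free and have length at most $b$, so there are at most $k$ of them. The level sets of the transcript, as a function of $X_t$, form the partition $\cS_t$. By the first paragraph, the cell containing $X_t$ is $S_t$.

Finally, the information in the direction $h=D^{1/2}x$ is the expected negative second derivative of the log-likelihood. It equals $\sum_t\E[h(S_t)^2/p(S_t)^2]=\sum_tx^\top(\E M_{\cS_t})x$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:entries}}

Relabel the letters so that $a_1\ge\dots\ge a_d$. Let $\beta_1\ge\dots\ge\beta_{d-1}$ be the eigenvalues of $PAP$ on $V$. Then $\beta_1=\|M\|^2$, and Cauchy interlacing gives $a_l\ge\beta_l\ge a_{l+1}$.

For $t>0$, let $R_t=(PAP+tP)^{-1}$ and $s(t)=\sum_lp_l/(t+a_l)$. Then
\begin{equation}\label{eq:res}
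M^{-1}=\frac1\pi\int_0^\infty R_t\,\frac{dt}{\sqrt t},\qquad
R_t=(A+tI)^{-1}-\frac{(A+tI)^{-1}\rp\,\rp^{\top}(A+tI)^{-1}}{s(t)} .
\end{equation}
To check the second identity, note that its right side is symmetric, annihilates $\rp$, and gives $P$ when multiplied on the left by $P(A+tI)$. In particular $(R_t)_{ii}\le1/(t+a_i)$, and integrating gives the diagonal bound.

Cramer's rule, in an orthonormal basis containing $\rp$, gives $s(t)=\prod_l(t+\beta_l)/\prod_l(t+a_l)$. So for $i<j$,
\[
-\frac{(R_t)_{ij}}{\sqrt{p_ip_j}}=\frac1{(t+a_i)(t+a_j)s(t)}
=\frac{t+a_1}{t+a_i}\cdot\frac{t+a_d}{(t+a_j)(t+\beta_1)}\cdot\prod_{l=2}^{d-1}\frac{t+a_l}{t+\beta_l}
\ \ge\ \frac t{(t+\beta_1)^2}.
\]
Here we used $a_1\ge a_i$, $a_j\le a_2\le\beta_1$ and $a_l\ge\beta_l$. Substituting into \eqref{eq:res},
\[
-\frac{(M^{-1})_{ij}}{\sqrt{p_ip_j}}\ge\frac1\pi\int_0^\infty\frac{\sqrt t\,dt}{(t+\beta_1)^2}=\frac1{2\sqrt{\beta_1}}=\frac1{2\|M\|}.
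\]
\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:relax}}

Let $r=q/2$. For $T=I$ we have $z_i=\sqrt{p_i}\,Pe_i$. Put $C_i(N)=z_i^\top N^{-1}z_i=p_i(N^{-1})_{ii}$, so that $\Phi(N)=\sum_iC_i(N)^r$.

\paragraph{Form and uniqueness of the minimizer.}
A minimizer $N\succ0$ exists because $\Phi$ blows up at singular matrices. Write $\Phi_*=\Phi(N)$ and $C_i=C_i(N)$. The Lagrange condition is
\[
N^{-1}\Big(\sum_iC_i^{r-1}z_iz_i^\top\Big)N^{-1}=\mu P .
\]
Multiplying by $N$ and taking traces gives $\mu=\Phi_*$. Therefore
\begin{equation}\label{eq:kkt}
N^2=PAP,\qquad a_i=p_iC_i^{r-1}/\Phi_* .
\end{equation}
The function $1/C_i(N)=\min\{x^\top Nx:x\in V,\ z_i^\top x=1\}$ is concave in $N$, and $y\mapsto y^{-r}$ is decreasing and strictly convex. Two minimizers must therefore have the same values $C_i$, since otherwise their midpoint would be strictly better. By \eqref{eq:kkt}, they coincide.

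\paragraph{The minimum value.}
For $g$ with positive entries, let $B_g=\sum_ig_iz_iz_i^\top$. It has the same nonzero eigenvalues as $G^{1/2}\Sigma G^{1/2}$. If $\Tr N=1$, Cauchy--Schwarz gives
\[
\sum_ig_iC_i(N)=\Tr(B_gN^{-1})\ge(\Tr B_g^{1/2})^2,
\]
with equality at $N_g=B_g^{1/2}/\Tr B_g^{1/2}$. Taking $g=\one$ proves the formulas for $\mathsf C_2$ and $d_2$.

Let $r\ne1$. The vector $g_i^*=C_i^{r-1}/\Phi_*^{(r-1)/r}$ satisfies the constraint $\sum_i(g_i^*)^{r/(r-1)}=1$, and $N_{g^*}=N_*$ by \eqref{eq:kkt}. Hence $(\Tr B_{g^*}^{1/2})^2=\Phi_*^{1/r}$. For any other admissible $g$, H\"older's inequality and its reverse give
\begin{align*}
r>1:&\qquad(\Tr B_g^{1/2})^2\le\sum_ig_iC_i(N_*)\le\Phi_*^{1/r},\\
r<1:&\qquad(\Tr B_g^{1/2})^2=\sum_ig_iC_i(N_g)\ge\Phi(N_g)^{1/r}\ge\Phi_*^{1/r}.
\end{align*}
Thus $\Phi_*^{1/r}=\mathsf C_q(p)$.

\paragraph{Bounding the norm.}
Write $N=N_*$, $\nu=\|N\|$, $\alpha=r/(r+1)=q/(q+2)$ and $H=\sum_ip_i^\alpha$. Cauchy--Schwarz gives $N_{ii}(N^{-1})_{ii}\ge P_{ii}^2=(1-p_i)^2$. Since $\sum_iN_{ii}=1$, H\"older's inequality yields
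\begin{equation}\label{eq:philow}
\Phi_*\ge(1-p_{\max})^{2r}\sum_i(p_i/N_{ii})^r\ge(1-p_{\max})^{2r}H^{r+1}.
\end{equation}
Also $\nu^2\le\max_ia_i$ by \eqref{eq:kkt}.

If $r\ge1$, Lemma~\ref{lem:entries} gives $C_i\le p_ia_i^{-1/2}$. Then \eqref{eq:kkt} gives $a_i^{(r+1)/2}\le p_i^r/\Phi_*$, so $\nu^{r+1}\le p_{\max}^r/\Phi_*$.

If $r<1$, insert $C_i\ge p_i(1-p_i)/\nu$ into \eqref{eq:kkt}. This gives $\nu^{r+1}\le p_{\max}^r(1-p_{\max})^{r-1}/\Phi_*$.

In both cases \eqref{eq:philow} gives $\nu\le(1-p_{\max})^{-2}p_{\max}^\alpha/H$, which is the stated bound on $d_q(p)$. \hfill$\Box$

\end{document}
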